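# Global Optimality in Non-Convex Distributed Model Predictive Control via Kernel Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study when agents that exchange only the values of their coupling constraints can compute the globally optimal inputs of a non-convex model predictive control problem. We assume compact local feasible sets and globally solved local subproblems. Our method is the separable ADMM of Shorinwa and Schwager, applied after both sides of each coupling constraint are passed through a kernel feature map, which leaves the messages unchanged. Suppose the global minimizer is unique and satisfies second-order sufficiency, and the problem is posed on a tree, has a common-output coupling, or is submodular. Then the iterates converge to that minimizer from every initialization, under bounded delays, for every sufficiently small fixed penalty. With linearly independent constraints, no delays, and long enough epochs, a restarted version converges linearly. Any connected network reduces to a tree at the cost of longer messages. The method is also universal on bounded-degree families of uniformly Lipschitz problems that are closed under graph covers and link deletion: if any distributed algorithm approximates the optimal inputs from finite-accuracy data in a number of rounds independent of the network size, so does ours. Our bounds are exponential in the dimension of a single coupling constraint, which we show is unavoidable.**

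***Index Terms*— distributed model predictive control, global optimization, ADMM, kernel methods, graph covers.**

## I. Introduction

Nonlinear dynamics, obstacles, and on/off actuators make many model predictive control (MPC) problems non-convex. The local minimizers of these problems correspond to different maneuvers, such as passing an obstacle on one side or the other, and their costs can differ widely. A single agent may be able to search through its own maneuvers. A group must also find the best compatible combination, although no agent knows the models of the others.

Shorinwa and Schwager [1] introduced SOD-MPC, a form of the alternating direction method of multipliers (ADMM) for this setting. They write each coupling constraint as an equality between two possibly nonlinear functions, one for each agent, and the agents transmit only the values of these functions. They prove linear convergence for smooth, strongly convex problems without local constraints. For non-convex problems, they aim for a local optimum.

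Their decomposition of a coupling constraint is not unique, since any injective map can be applied to both sides. We show that this freedom can be used to obtain global optimality. If the map is the feature map of a suitable kernel, the multiplier on a link becomes a nonlinear price function, which both agents can reconstruct from the messages they already exchange.

Our analysis rests on one fact. After $k$ rounds, the messages sent in the two directions of each link can be matched so that the whole history of the run is a low-cost, nearly feasible solution of a network containing $k$ copies of every agent.

### Contributions

For compact local feasible sets and globally solved local subproblems, we prove the following results.

- On trees, for common-output couplings, and for submodular problems, the method converges from any initialization to a nondegenerate global minimizer, with a small fixed penalty and bounded delays (Theorem 2, Proposition 1). Under a constraint qualification and without delays, restarts with long enough epochs make the convergence linear (Theorem 3).
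- On trees and for submodular problems, approximate global optimality needs no smoothness, uniqueness, or constraint qualification (Corollary 1).
- On bounded-degree, uniformly Lipschitz families closed under covers and link deletion, the method scales with the network size whenever any distributed algorithm does (Theorem 4).
- For links of dimension $d$ and a condition number $\kappa$, our round bound grows as $\kappa^{(d+3)/2}$, and every algorithm needs on the order of $\kappa^{d/2}$ bits in the worst case (Proposition 2).

All results concern the optimization problem at one sampling instant. We make no claim about closed-loop stability.

## II. Related Works

Analyses of non-convex ADMM typically take a large penalty and prove convergence to stationary points [2], [3], or convergence from a neighborhood of a regular local minimizer [4]. Real-time schemes for distributed nonlinear MPC likewise have local guarantees [5]. We use a small penalty, and the limit is the global minimizer.

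Global guarantees are available for other architectures. Zhang and Sun [6] solve non-convex multistage problems by forward and backward passes with nonlinear cuts, in $O((2T/\epsilon)^d)$ iterations for $T$ stages. Sun, Sun, and Yin [7] use nonlinear cuts for two-block mixed-integer programs. Distributed annealing converges in probability for consensus problems [8]. In our method, all agents work in parallel and exchange no cuts. At a nondegenerate minimizer, the exponential dependence on $d$ affects the condition number rather than the accuracy.

Nonlinear multipliers are known to reduce duality gaps. Fix and Agarwal [9] and Bauermeister et al. [10] use piecewise polynomial multipliers for continuous graphical models. Cifuentes, Dey, and Xu [11] close the gap on trees with binary shared variables by adding redundant nonlinear constraints. Ruozzi [12] characterizes tightness of the underlying relaxation through graph covers, and tightness for submodular problems is established in [10], [12], [13]. These are the closest works to ours, and we claim none of their tightness results. What we add is convergence of the primal iterates themselves for continuous shared variables, with no discretization and one point per message, together with the linear rate and the universality theorem.

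Several of our tools come from other areas. Kernel prices were introduced for auctions by Lahaie [14], with rates in [15], and the price update resembles kernel herding [16]. Lemma 1 is a subgradient estimate of perceptron type [17]. The first half of the proof of Lemma 2 is a comparison between the Wasserstein and Zolotarev distances, whose sharp form is due to Bołbotowski and Bouchitté [18]. Covers in distributed computing go back to Angluin [19]. For constraint satisfaction over finite domains, linear programming is known to capture the power of anonymous algorithms [20] and of constant-time algorithms [21]. Theorem 4 is a counterpart for continuous control inputs.

Sections III and IV introduce the notation and the problem. Section V presents the algorithm and its convergence, and Section VI proves universality. Section VII gives examples and the lower bound, and Section VIII concludes.

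## III. Preliminaries and Notation

**Definition 1 (Submodularity).** *Let $S\subset\mathbb R^n$ be closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. A function $f$ is submodular on $S$ if $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$ for all $a,b\in S$.*

**Definition 2 (Nondegenerate Minimizer).** *A global minimizer is nondegenerate if it is unique, the problem is a twice continuously differentiable nonlinear program near it, and second-order sufficiency holds. That is, for some KKT multipliers, the Hessian $H$ of the Lagrangian satisfies $v^{\mathsf T}Hv>0$ for every $v\ne0$ that satisfies the linearized active constraints and $\nabla f^{\mathsf T}v\le0$.*

Integer variables are allowed in Definition 2, since locally they are fixed by equalities.

We write $C_d$ for positive constants that depend only on $d$. On $\mathbb R^d$ we use the Matérn kernel

$$K(y,y')=(1+\|y-y'\|)\,e^{-\|y-y'\|},\tag{1}$$

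with reproducing kernel Hilbert space $\mathcal H$ and feature map $\psi(y)=K(\cdot,y)$. Thus $\langle p,\psi(y)\rangle=p(y)$ for $p\in\mathcal H$, and $\|\psi(y)\|=1$. The map $\psi$ is injective, and

$$\|\psi(y)-\psi(y')\|^2=2-2K(y,y')\le\|y-y'\|^2.\tag{2}$$

The space $\mathcal H$ is the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$, with an equivalent, translation-invariant norm [22, Ch. 10]. By the Sobolev embedding theorem,

$$\|\nabla p(y)-\nabla p(y')\|\le C_d\|p\|\,\|y-y'\|^{1/2},\qquad p\in\mathcal H.\tag{3}$$

## IV. Problem Formulation

We consider $N$ agents. The vector $z_i$ describes the trajectory of agent $i$ over the horizon, including any local copies of neighboring variables. The initial condition, dynamics, and local constraints of the agent define a compact set $Z_i$, and its cost $f_i$ is continuous on $Z_i$. We call an element of $Z=\prod_iZ_i$ a *plan*.

### Coupling Graph

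Each link $e\in\mathcal E$ joins a tail agent $i$ to a different head agent $j$. Parallel links are allowed, and each agent has at most $\Delta$ links. As in [1], the problem is

$$\underset{z\in Z}{\text{minimize}}\ \ f(z)=\sum_{i=1}^Nf_i(z_i)\quad\text{subject to}\quad\phi_e^i(z_i)=\phi_e^j(z_j)\ \ \forall e\in\mathcal E,\tag{4}$$

where the coupling functions are continuous with values in $\mathbb R^d$. We assume that (4) is feasible, and we denote an optimal plan by $z^\star$ and its cost by $f^\star$.

We make two normalizations. First, we append each value $\phi_e^i(z_i)$ to $z_i$ as a separate block of coordinates. We denote the blocks at the tail and head of $e$ by $y_e^+(z)$ and $y_e^-(z)$, and their common value at $z^\star$ by $y_e^\star$. Then

$$\sum_{e}\sum_{\pm}\|y_e^\pm(z)-y_e^\star\|^2\le\|z-z^\star\|^2.\tag{5}$$

Second, we rescale so that every $Z_i$ has diameter at most $2$. The residual $r(z)$ has blocks $r_e=y_e^+-y_e^-$.

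### Covers

Given a permutation $\pi_e$ of $\{1,\dots,k\}$ for each link, the *$k$-fold cover* has agents $(i,l)$ for $l=1,\dots,k$, each with the data of agent $i$. For each link $e$ from $i$ to $j$, it joins $(i,l)$ to $(j,\pi_e(l))$. A plan of the cover is a list $\mathbf z=(z^1,\dots,z^k)$ of plans. For a multiplier $\lambda$ and $\beta\ge0$, we define its *excess*

$$A_{\lambda,\beta}(\mathbf z,\pi)=\sum_{l=1}^k\Big[f(z^l)-f^\star+\lambda^{\mathsf T}r(z^l)+\beta\sum_e\big\|y_e^+(z^l)-y_e^-(z^{\pi_e(l)})\big\|^2\Big].\tag{6}$$

This is the augmented Lagrangian of the cover minus $kf^\star$.

### Common-Output and Submodular Problems

A problem has a *common-output coupling* if every agent uses the same coupling function on all its links. The satellite problem of [1], in which neighbors must fly at equal altitudes, has this form.

A problem is *submodular* if $d=1$, each $Z_i$ is closed under $\wedge$ and $\vee$, and each $f_i$ is submodular. For example, take scalar dynamics $x_{\tau+1}=a(x_\tau)+u_\tau$ with $a$ continuous and nondecreasing, convex input costs, interval input bounds, and convex costs on differences between neighboring states. Eliminating the inputs and using one link per copied scalar gives a submodular problem, for arbitrary continuous stage costs and compact stage constraints on the states. Here $d=1$ for every horizon.

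Neither class restricts the graph.

## V. Distributed Control

We replace each coupling constraint in (4) by the equivalent constraint

$$\psi\big(\phi_e^i(z_i)\big)=\psi\big(\phi_e^j(z_j)\big)\tag{7}$$

and apply the updates of SOD-MPC [1, (26), (30)] with penalty $\rho>0$. With $y_e^{\pm,l}=y_e^\pm(z^l)$, the price and the center on link $e$ are

$$q_e^k=\rho\sum_{l=1}^k\big(\psi(y_e^{+,l})-\psi(y_e^{-,l})\big),\qquad c_e^k=\tfrac12\big(\psi(y_e^{+,k})+\psi(y_e^{-,k})\big).\tag{8}$$

Agent $i$ computes

$$z_i^{k+1}\in\underset{z_i\in Z_i}{\operatorname{argmin}}\ f_i(z_i)+\sum_{e\ni i}\Big[\pm q_e^k(y_e^\pm)+\rho\|\psi(y_e^\pm)-c_e^k\|^2\Big],\tag{9}$$

with the upper sign if $i$ is the tail of $e$. Up to a constant, the penalty at $y$ equals $-\rho K(y,y_e^{+,k})-\rho K(y,y_e^{-,k})$. Hence (9) is an explicit finite-dimensional problem, built from the agent's own data and the messages on its links.

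> **Algorithm 1: Kernel SOD-MPC (K-SOD), for agent $i$**
>
> Choose any $z_i^0\in Z_i$ and exchange its coupling values with the neighbors.
>
> **for** $l=1,\dots,k$: compute $z_i^l$ from (9), send $\phi_e^i(z_i^l)$ over each link $e\ni i$, and update (8).
>
> **return** the iterate $\hat z_i$ among $z_i^1,\dots,z_i^k$ that is closest to their mean.

If $m_i$ is this mean, then $\|\hat z_i-m_i\|^2$ is at most the variance of the iterates. Therefore

$$\|\hat z_i-z_i^\star\|^2\le2\|\hat z_i-m_i\|^2+2\|m_i-z_i^\star\|^2\le\frac2k\sum_{l=1}^k\|z_i^l-z_i^\star\|^2.\tag{10}$$

We allow delays of up to $D$ rounds. In (9), each end of each link may use $(q_e^l,c_e^l)$ for any $l$ with $\max(0,k-D)\le l\le k$. Throughout, we set

$$\gamma=(3D+2)\rho,\qquad E_l=\|z^l-z^\star\|^2.$$

### A. Analysis on Arbitrary Graphs

For price functions $p=(p_e)\in\mathcal H^{\mathcal E}$, let

$$\mathcal L(z,p)=f(z)+\sum_e\big[p_e(y_e^+(z))-p_e(y_e^-(z))\big].\tag{11}$$

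**Lemma 1 (Comparison with Fixed Prices).** *For every $p\in\mathcal H^{\mathcal E}$ and $k\ge1$,*

$$\sum_{l=1}^k\big[\mathcal L(z^l,p)-f^\star\big]+\frac{\|q^k-p\|^2}{2\rho}\le\frac{\|p\|^2}{2\rho}+\gamma\sum_{l=0}^kE_l.\tag{12}$$

*Proof.* See Appendix A. □

**Lemma 2 (Prices from Matchings).** *Let $0<\gamma\le\beta$ and $\lambda,y^\star\in\mathbb R^d$. Let $a_1,\dots,a_k,b_1,\dots,b_k$ lie within distance $2$ of $y^\star$, and let the permutation $\pi$ minimize $\sum_l\|a_l-b_{\pi(l)}\|^2$. Then some $p\in\mathcal H$ satisfies*

$$\|p\|^2\le C_d\big(\|\lambda\|^2+\gamma^2(\beta/\gamma)^{(d+3)/2}\big)\tag{13}$$

*and*

$$\sum_l\big[p(a_l)-p(b_l)\big]\ge\sum_l\Big[\lambda^{\mathsf T}(a_l-b_l)+\beta\|a_l-b_{\pi(l)}\|^2-\gamma\|a_l-y^\star\|^2-\gamma\|b_l-y^\star\|^2\Big].\tag{14}$$

*Proof.* See Appendix B. □

The error terms in both lemmas vanish quadratically at $z^\star$, which is why a fixed penalty can give exact convergence. This requirement guides the choice of kernel. It must be smooth enough for (2), yet rough enough for $\mathcal H$ to contain a price with structure at every scale around $y^\star$.

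**Theorem 1 (The History as a Plan of a Cover).** *Let $\beta\ge\gamma$, let $\lambda$ be arbitrary, and set*

$$B=C_d\big(\|\lambda\|^2+|\mathcal E|\,\gamma^2(\beta/\gamma)^{(d+3)/2}\big).$$

*Let $\mathbf z=(z^1,\dots,z^k)$ be the iterates of K-SOD, and let $\pi_e$ be a least-squares matching of the two message sequences on link $e$. Then, for some $p$ with $\|p\|^2\le B$,*

$$A_{\lambda,\beta}(\mathbf z,\pi)+\frac{\|q^k-p\|^2}{2\rho}\le\frac B{2\rho}+2\gamma\sum_{l=0}^kE_l.\tag{15}$$

*Proof.* Apply Lemma 2 on each link, with $a_l=y_e^{+,l}$ and $b_l=y_e^{-,l}$. Summing (14) over the links and using (5) gives

$$\sum_{l=1}^k[\mathcal L(z^l,p)-f^\star]\ge A_{\lambda,\beta}(\mathbf z,\pi)-\gamma\sum_{l=1}^kE_l.$$

Lemma 1 holds for every $p$, including this one, which depends on the run. □

For two classes of problems, a plan of a cover can be turned into plans of the original network. By a forest we mean a graph without cycles or parallel links.

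**Lemma 3 (Untangling).** *Suppose the graph is a forest or the problem is submodular. For every cover $\pi$ and plan $\mathbf z$, there is a list of plans $\bar{\mathbf z}$ with $\sum_l\|\bar z^l-z^\star\|^2=\sum_l\|z^l-z^\star\|^2$ and $A_{\lambda,\beta}(\bar{\mathbf z},\mathrm{id})\le A_{\lambda,\beta}(\mathbf z,\pi)$ for all $\lambda$ and $\beta\ge0$.*

*Proof.* A cover of a forest consists of $k$ disjoint copies of it, so it suffices to relabel the copies of each agent.

In the submodular case, sort each coordinate of $z_i^1,\dots,z_i^k$. A sorting network whose comparators replace $(a,b)$ by $(a\wedge b,a\vee b)$ sorts all coordinates at once. Hence the sorted points lie in $Z_i$, and their total cost has not increased. The linear term in (6) and the sum of squared distances are sums of functions of single coordinates, so they are unchanged. Finally, the sorted matching minimizes the sum of squared differences on each link. □

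**Corollary 1 (Approximate Global Optimality).** *Let $0<\epsilon\le\beta$, $\gamma=\epsilon/32$, and $k\ge C_d(D+1)\Delta(\beta/\epsilon)^{(d+3)/2}$. On every graph,*

$$A_{0,\beta}(\mathbf z,\pi)\le\epsilon kN.\tag{16}$$

*If the graph is a forest or the problem is submodular, then a uniformly random plan $\bar z$ from the untangled list satisfies $\mathbb E\big[f(\bar z)+\beta\|r(\bar z)\|^2\big]\le f^\star+\epsilon N$.*

*Proof.* Since $E_l\le4N$ and $|\mathcal E|\le\Delta N/2$, each term on the right of (15) is at most $\epsilon kN/2$ when $\lambda=0$. The second claim follows from Lemma 3. □

The number $k$ does not depend on $N$. In a submodular problem, selecting $\bar z$ takes a local sort and one shared random index. On a forest, it takes one additional sweep that passes an index outward from each root, since both ends of a link can compute $\pi_e$.

### B. Convergence to the Global Optimum

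**Definition 3 (Growth).** *For $0<\alpha\le\beta$, the problem has $(\alpha,\beta,\lambda)$-growth if every plan of every cover satisfies*

$$A_{\lambda,\beta}(\mathbf z,\pi)\ge\alpha\sum_l\|z^l-z^\star\|^2.\tag{17}$$

*We call $\kappa=\beta/\alpha$ the condition number.*

Growth allows any number of local minimizers, as well as a duality gap for ordinary multipliers.

Any problem on a connected graph can be *relayed* onto a spanning tree. Each link outside the tree is replaced by a chain of links along the tree path between its ends. Every intermediate agent holds a cost-free copy of the coupling value, restricted to a large ball. Parallel links are then merged, which multiplies $d$ by the largest number of links routed over one tree edge.

**Proposition 1 (Sufficient Conditions for Growth).** *Let $z^\star$ be nondegenerate. If the graph is a forest, the coupling is common-output, or the problem is submodular, then the problem has growth for some $(\alpha,\beta,\lambda)$. On any connected graph, the relayed problem has growth.*

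*Proof.* See Appendix C. □

**Theorem 2 (Global Convergence).** *Suppose the problem has $(\alpha,\beta,\lambda)$-growth and $0<\rho\le\alpha/(12D+8)$. From every initialization, the iterates of K-SOD converge to $z^\star$, with*

$$\sum_{l=1}^\infty E_l\le E_0+\frac B{\alpha\rho},\qquad\sup_k\|q^k\|\le2\sqrt{B+\alpha\rho E_0}.\tag{18}$$

*For $\rho=\alpha/(12D+8)$, the output after $k$ rounds satisfies*

$$\frac{\|\hat z-z^\star\|^2}N\le\frac{C_d(D+1)}k\Big(\frac{\|\lambda\|^2}{\alpha^2N}+\Delta\,\kappa^{(d+3)/2}\Big).\tag{19}$$

*Proof.* We have $2\gamma\le\alpha/2$, so (15) and (17) give

$$\frac\alpha2\sum_{l=1}^kE_l+\frac{\|q^k-p\|^2}{2\rho}\le\frac B{2\rho}+\frac\alpha2E_0$$

for every $k$. Together with $\|p\|^2\le B$, this proves (18), and hence $E_l\to0$. Inequality (19) follows from (10) and $E_0\le4N$. □

The network size affects (19) only through $\kappa$ and $\|\lambda\|^2/(\alpha^2N)$. If the sets $Z_i$ are finite, (18) shows that $z^l=z^\star$ after finitely many rounds.

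### C. Linear Convergence

Let $U$ be the linear span of the residuals $\{r(z):z\in Z\}$. We call a problem with $(\alpha,\beta,\lambda)$-growth *regular* if, for some $M$, every sufficiently small $b\in U$ is the residual of a plan $z_b$ with

$$\|z_b-z^\star\|\le M\|b\|,\qquad f(z_b)+\lambda^{\mathsf T}b\le f^\star+M\|b\|^2.\tag{20}$$

Regularity holds if the data are twice continuously differentiable near $z^\star$ and the active constraints have linearly independent gradients. Scalar couplings that are linear combinations of the others on $Z$ may be discarded first. Indeed, the implicit function theorem then gives a plan $z_b$ at which the active local constraints remain active. At this plan, $f+\lambda^{\mathsf T}r$ equals the full Lagrangian. That Lagrangian is stationary at $z^\star$ for suitable local multipliers, because $z^\star$ minimizes $f+\lambda^{\mathsf T}r+\beta\|r\|^2$ over $Z$.

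The constants $\alpha$ and $\beta$ are unchanged when lengths are divided by $\ell$ and costs by $\ell^2$. The agents can therefore repeat the same computation at finer and finer scales.

> **Algorithm 2: Restarted K-SOD with epoch length $T$**
>
> Choose any $\hat z\in Z$, and set $\hat\lambda=0$ and $\ell=4$. Repeat:
>
> 1. Restrict agent $i$ to $\{z_i\in Z_i:\|z_i-\hat z_i\|\le\ell\}$.
> 2. Run $T$ rounds of K-SOD in the variables $z/\ell$, with the separable cost $(f(z)+\hat\lambda^{\mathsf T}r(z))/\ell^2$.
> 3. At both ends of each link, compute $g_e=\frac1T\sum_{l=1}^T\nabla q_e^{l-1}(y_e^{+,l})$ from this run.
> 4. Set $\hat z$ to $\ell$ times the output, then $\hat\lambda\leftarrow\hat\lambda+\ell g$ and $\ell\leftarrow\ell/2$.

**Theorem 3 (R-linear Convergence to the Global Optimum).** *Suppose the problem has $(\alpha,\beta,\lambda)$-growth and is regular. Let $D=0$ and $0<\rho\le\alpha/8$. There is $T_0$, depending on the problem and on $\rho$, such that for every $T\ge T_0$ and every initialization, each iterate in epoch $n=0,1,\dots$ satisfies, in the original variables,*

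$$\|z_i-z_i^\star\|\le6\cdot2^{-n}\qquad\forall i.$$

*Proof.* See Appendix D. □

With restarts, each price has at most $2T$ kernel terms, so the size of the local problems stays bounded.

## VI. Universality

We now compare K-SOD with all other distributed algorithms. Let $\mathcal C$ be a family of problems as in Section IV, with common $d$ and $\Delta$ and with $1$-Lipschitz costs $f_i$. We assume that $\mathcal C$ is closed under taking covers and deleting links. For example, $\mathcal C$ may consist of all feasible networks assembled from a given library of agents, whose ports may be left unconnected. We measure errors per agent by $|z|=\|z\|/\sqrt N$, so that $f(z)-f(z')\le N|z-z'|$.

In a *$k$-round algorithm*, agent $i$ outputs a point $\hat z_i\in Z_i$. This point may depend arbitrarily on $N$, on shared random bits, and on the links, data, identifiers, and private random bits within $k$ hops. In particular, the agents may transmit their entire models.

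A *$\delta$-perturbation* of a problem changes each $f_i$ by a continuous function bounded by $\delta$, and relaxes each coupling to $\|r_e\|\le\delta_e$ for some $\delta_e\in[0,\delta]$.

**Definition 4 (Scalability).** *A method scales on $\mathcal C$ if, for each $\epsilon>0$, there are $k$, $\delta>0$, and a $k$-round instance of the method with the following property. On each problem in $\mathcal C$, its output satisfies $\mathbb E|\hat z-\tilde z|\le\epsilon$ for every optimal plan $\tilde z$ of every $\delta$-perturbation.*

Thus neither the number of rounds nor the required accuracy of the data depends on $N$. We call a plan *$\delta$-optimal* if $f(z)\le f^\star+\delta N$ and $\|r(z)\|^2\le\delta N$.

**Theorem 4 (Universality).** *For such a family $\mathcal C$, the following statements are equivalent.*

*(i) Some method scales on $\mathcal C$.*

*(ii) For each $\epsilon>0$ there is $\delta>0$ such that, in each problem in $\mathcal C$, every $\delta$-optimal plan $z$ and optimal plan $z^\star$ satisfy $|z-z^\star|\le\epsilon$.*

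*(iii) K-SOD, with $\rho$ chosen according to $\epsilon$, scales on $\mathcal C$.*

*Proof.* Clearly (iii) implies (i).

*(i) implies (ii).* Let $(k_1,\delta_1)$ correspond to the accuracy $\epsilon_1=\epsilon$. Let $(k_2,\delta_2)$ correspond to $\epsilon_2=\delta_1\epsilon^2/16$, with $\delta_2\le\delta_1$. Take a $\delta$-optimal plan $z$ of a problem $\mathsf P\in\mathcal C$, where $\delta\le\epsilon_2$. Delete the links with $\|r_e(z)\|>\delta_2$, of which there are at most $\delta N/\delta_2^2$, and call the result $\mathsf P'\in\mathcal C$.

Run algorithm $j\in\{1,2\}$ on $\mathsf P$ and $\mathsf P'$ with the same identifiers and random bits. Each deleted link affects a number of outputs that is bounded in terms of $k_j$ and $\Delta$. For $\delta$ small enough, independently of $\mathsf P$, the two outputs therefore differ by at most $\epsilon_j$ in $|\cdot|$. By the triangle inequality, every optimal plan of a $\delta_j$-perturbation of $\mathsf P'$ lies within $3\epsilon_j$ of $z^\star$.

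Let $F$ be the set of plans with $\|r_e\|\le\delta_2$ on all links of $\mathsf P'$. It contains $z$. The case $j=2$, applied to a minimizer of $f$ over $F$, gives $f\ge f^\star-3\epsilon_2N$ on $F$.

Next let $\tilde z$ minimize $f+\frac{\delta_1}4\|\cdot-z\|^2$ over $F$. This problem is a $\delta_1$-perturbation of $\mathsf P'$, so $|\tilde z-z^\star|\le3\epsilon$. Comparing $\tilde z$ with $z$ gives

$$\frac{\delta_1}4|\tilde z-z|^2\le\delta+3\epsilon_2\le\frac{\delta_1}4\epsilon^2.$$

Hence $|z-z^\star|\le4\epsilon$.

*(ii) implies (iii).* By (ii), every problem in $\mathcal C$ has a unique optimal plan. We first show that $(z^\star,\dots,z^\star)$ is optimal in every $k$-fold cover $\pi$.

Consider the $k!$-fold cover whose copies are indexed by the permutations $\sigma$ of $\{1,\dots,k\}$, with link $e$ joining copy $\sigma$ to copy $\pi_e\circ\sigma$. The maps $\sigma\mapsto\sigma\circ\tau$ are symmetries of this problem and act transitively on the copies. Its unique optimal plan is therefore the same on all copies, so its optimal cost is $k!f^\star$. A feasible plan $\mathbf z$ of the $k$-fold cover gives a feasible plan $(z^{\sigma(1)})_\sigma$ of the larger cover, with cost $(k-1)!\sum_lf(z^l)$. Hence $\sum_lf(z^l)\ge kf^\star$, as claimed.

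Given $\epsilon$, take $\delta\le1$ from (ii). Choose $\rho$ and $k$ from Corollary 1 so that $A_{0,\beta}(\mathbf z,\pi)\le\delta kN$ with $\beta=3/\delta$. These choices do not depend on the problem. Since $f(z^l)-f^\star\ge-2N$, the squared residual of $\mathbf z$ in the cover is at most $(2+\delta)kN/\beta\le\delta kN$.

The history $\mathbf z$ is thus a $\delta$-optimal plan of the cover, which belongs to $\mathcal C$. By (ii), $\frac1k\sum_l|z^l-z^\star|^2\le\epsilon^2$, and (10) gives $|\hat z-z^\star|\le\sqrt2\epsilon$.

Finally, an optimal plan $\tilde z$ of a $\delta'$-perturbation has $f(\tilde z)\le f^\star+2\delta'N$ and $\|r(\tilde z)\|^2\le\Delta N\delta'^2$. For small $\delta'$ it is $\delta$-optimal, so $|\hat z-\tilde z|\le3\epsilon$. □

**Remark 1.** Statement (ii) says only that the centralized problem is uniformly well posed. On these families, well-posedness alone therefore implies distributed solvability.

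For example, suppose that the block at the head of each link can be reset to the value at the tail without leaving $Z$. Suppose also that $f-f^\star\ge\alpha\|z-z^\star\|^2$ on feasible plans, with a common $\alpha$. Resetting the blocks moves a $\delta$-optimal plan by at most $\sqrt\delta$ in $|\cdot|$ and makes it feasible, so (ii) holds. No convexity is involved.

## VII. Examples and a Lower Bound

### A. The Role of the Kernel

Consider two agents with costs $u_1^2$ and $u_2^2$, input sets $\{-1,1,5\}$ and $\{0,5\}$, and the coupling $u_1=u_2$. Run SOD-MPC without the feature map, starting from $q=0$ and the individual minimizers.

With $w=q/\rho$ and center $c$, agent 1 minimizes $u^2+\rho(u-c+w/2)^2$ and agent 2 minimizes $u^2+\rho(u-c-w/2)^2$. Suppose that $|c|\le1/2$ and $w\in\{-2,\dots,2\}$. Then neither agent chooses $5$, so $u_2=0$ and $u_1=\pm1$. If $|w|=2$, then $u_1$ has the opposite sign to $w$. The update $w\leftarrow w+u_1$ therefore preserves the supposition.

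The residual has magnitude $1$ forever, for every $\rho$. In particular, the local convergence statement [1, Theorem 1] requires hypotheses beyond smoothness of the objective. By Proposition 1 and Theorem 2, K-SOD with a small penalty reaches the optimum $(5,5)$ in finitely many rounds.

### B. The Role of Covers

Place three agents on a directed cycle. Each has two binary coupling values and pays $1$ if they are equal. The optimal cost is $1$, while the six-cycle that covers this network has optimal cost $0$. A deterministic method that uses neither identifiers nor knowledge of $N$ behaves identically on both [19], so it cannot solve the six-cycle. Some hypothesis on covers is therefore necessary for such methods. A similar example appears in [11].

### C. The Dependence on the Link Dimension

**Proposition 2 (Lower Bound).** *For every $d$ and $\kappa\ge64$, there is a family of two-agent, one-link problems with $(1/8,\kappa/8,0)$-growth and the following property. Any protocol that determines $z_1^\star$ to within $1/5$, with probability at least $2/3$ on every member, exchanges $\Omega((\kappa/64)^{d/2})$ bits in the worst case.*

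*Proof.* Let $h=4/\sqrt\kappa\le1/2$. A maximal $h$-separated subset $Y$ of the ball of radius $1/2$ about the origin has at least $(2h)^{-d}=(\kappa/64)^{d/2}$ points. Fix a unit vector $y_0$. For $S_1,S_2\subset Y$ with $|S_1\cap S_2|\le1$, let $Z_i=S_i\cup\{y_0\}$. Let $f_i$ equal $1/2$ at $y_0$ and $0$ elsewhere, and impose $z_1=z_2$.

With $\beta=\kappa/8$, every infeasible plan has $f-f^\star+\beta\|r\|^2\ge-1+\beta h^2=1$. A feasible plan that is not optimal has $f-f^\star=1$. Since $\|z-z^\star\|^2\le8$, inequality (17) holds for $k=1$, and Lemma 3 extends it to all covers.

Now $z_1^\star=y_0$ exactly when $S_1$ and $S_2$ are disjoint, and $y_0$ is at distance at least $1/2$ from $Y$. The protocol thus decides disjointness. This requires $\Omega(|Y|)$ bits, even for randomized protocols and under the promise $|S_1\cap S_2|\le1$ [25]. □

By (19), K-SOD solves these instances in $C_d\kappa^{(d+3)/2}$ rounds of $O(d\log\kappa)$ bits. For fixed $d$, the remaining gap is a factor of order $\kappa^{3/2}\log\kappa$.

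## VIII. Conclusion

Passing the coupling constraints through a kernel leaves the messages of SOD-MPC unchanged, but yields convergence to a nondegenerate global minimizer on trees, for common-output couplings, and for submodular problems. Under regularity, restarts make the convergence linear. On the families of Section VI, the method scales whenever any distributed method does.

These are guarantees on communication. Each agent must solve a non-convex subproblem globally, and the bounds are useful mainly for links of low dimension. Numerical performance, local subproblem solvers, and closed-loop stability remain to be studied.

## IX. Appendix

### A. Proof of Lemma 1

For a link end $h=(e,\pm)$, let $a_h^l=\psi(y_e^{\pm,l})-\psi(y_e^\star)$, and let $w_e^l=a_{(e,+)}^l-a_{(e,-)}^l$. By (2) and (5),

$$\sum_h\|a_h^l\|^2\le E_l,\qquad\|w^l\|^2\le2E_l,\qquad\sum_h\|c_e^l-\psi(y_e^\star)\|^2\le E_l.$$

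Fix a round $m$, and let $l(h)$ be the delayed index used at $h$. We set $E_l=0$ for $l<0$. Compare $z_i^{m+1}$ with $z_i^\star$ in (9), drop the nonnegative penalty at $z_i^{m+1}$, and sum over the agents:

$$f(z^{m+1})-f^\star+\sum_h\pm\langle q_e^{l(h)},a_h^{m+1}\rangle\le\rho\sum_{l=m-D}^mE_l.$$

The difference $q_e^m-q_e^{l(h)}$ is a sum of terms $\rho w_e^l$ with $m-D<l\le m$. For each such $l$,

$$\sum_h\|w_e^l\|\,\|a_h^{m+1}\|\le\sum_h\Big(\tfrac14\|w_e^l\|^2+\|a_h^{m+1}\|^2\Big)\le E_l+E_{m+1}.$$

Consequently,

$$\mathcal L(z^{m+1},q^m)-f^\star\le\rho\sum_{l=m-D}^mE_l+\rho\sum_{l=m-D+1}^m(E_l+E_{m+1}).\tag{21}$$

Since $q^{m+1}=q^m+\rho w^{m+1}$,

$$\frac{\|q^{m+1}-p\|^2-\|q^m-p\|^2}{2\rho}\le\mathcal L(z^{m+1},q^m)-\mathcal L(z^{m+1},p)+\rho E_{m+1}.\tag{22}$$

Add (21) and (22), and sum over $m=0,\dots,k-1$. Each $E_l$ occurs at most $3D+2$ times and $q^0=0$, which gives (12). □

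### B. Proof of Lemma 2

Translate so that $y^\star=0$, and relabel the points $b_l$ so that $\pi$ is the identity. Optimality of the matching means that the set of pairs $(a_l,b_l)$ is cyclically monotone. By Rockafellar's theorem [23, Theorem 24.8], there is a closed proper convex function $\varphi$ with $b_l\in\partial\varphi(a_l)$ for all $l$.

The Moreau envelope $\Phi(v)=\min_x\{\varphi(x)+\frac12\|v-x\|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\Phi(a_l+b_l)=b_l$. Let

$$P(y)=\|y\|^2-\Phi(2y).$$

The weak Hessian of $P$ lies between $-2I$ and $2I$, so $\nabla P$ is $2$-Lipschitz. At the midpoint of $a_l$ and $b_l$, the gradient equals $a_l-b_l$. Expanding about this midpoint gives

$$P(a_l)-P(b_l)\ge\tfrac12\|a_l-b_l\|^2,\qquad\|\nabla P(0)\|\le8.$$

Thus $F(y)=\lambda^{\mathsf T}y+2\beta(P(y)-P(0))$ satisfies (14) without the terms in $\gamma$. It remains to find $p$ satisfying (13) with $|p(y)-F(y)|\le\gamma\|y\|^2$ for $\|y\|\le2$.

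Write $F(y)=v^{\mathsf T}y+Q(y)$, where $\|v\|\le\|\lambda\|+16\beta$, $Q(0)=0$, $\nabla Q(0)=0$, and $\nabla Q$ is $4\beta$-Lipschitz. Fix a smooth function $\chi$ that equals $1$ for $\|y\|\le2$ and $0$ for $\|y\|\ge4$. For $n\ge0$, let

$$Q_n(y)=\big(\chi(2^ny)-\chi(2^{n+1}y)\big)Q(y).$$

Then $\sum_nQ_n=\chi Q$, and $Q_n$ is supported where $2^{-n}\le\|y\|\le2^{2-n}$. We have $|Q(y)|\le2\beta\|y\|^2$ and $\|\nabla Q(y)\|\le4\beta\|y\|$. The product rule therefore shows that $\nabla Q_n$ is $C_d\beta$-Lipschitz and that $\|Q_n\|_{H^2}\le C_d\beta2^{-nd/2}$.

Fix a smooth, even probability density supported in the unit ball. Let $p_n$ be the convolution of $Q_n$ with this density rescaled to radius $h_n=\theta2^{-n}$, where $0<\theta\le1/2$. Evenness gives $|p_n-Q_n|\le C_d\beta h_n^2$.

Both $p_n$ and $Q_n$ vanish outside the shell $2^{-n-1}\le\|y\|\le2^{3-n}$. Each point lies in at most five such shells, and $h_n\le2\theta\|y\|$ on each of them. Hence

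$$\Big|\sum_np_n(y)-\chi(y)Q(y)\Big|\le C_d\beta\theta^2\|y\|^2.\tag{23}$$

With $s=(d+3)/2\ge2$, Plancherel's theorem gives

$$\|p_n\|_{H^s}\le C_dh_n^{2-s}\|Q_n\|_{H^2}\le C_d\beta\,\theta^{(1-d)/2}\,2^{-n/2}.\tag{24}$$

The series $\sum_np_n$ therefore converges in $\mathcal H$. Take $\theta^2$ to be a sufficiently small $d$-dependent multiple of $\gamma/\beta$, and set

$$p(y)=\chi(y)\,v^{\mathsf T}y+\sum_np_n(y).$$

Then (23) gives the required approximation, and (24) gives $\|p\|^2\le C_d(\|\lambda\|^2+\beta^2(\beta/\gamma)^{(d-1)/2})$, which is (13). □

### C. Proof of Proposition 1

Let $\lambda$ be the coupling multiplier from Definition 2. We first show that, for some $0<\alpha\le\beta$,

$$f(z)-f^\star+\lambda^{\mathsf T}r(z)+\beta\|r(z)\|^2\ge\alpha\|z-z^\star\|^2\qquad\forall z\in Z.\tag{25}$$

This is a standard property of augmented Lagrangians [24], and we include the argument.

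If (25) fails for all constants, then for each $m$ some plan $z_m$ violates it with $\alpha=1/m$ and $\beta=m$. Compactness gives $r(z_m)\to0$, and uniqueness of the minimizer then gives $z_m\to z^\star$. Let $t_m=\|z_m-z^\star\|>0$, and pass to a subsequence with $(z_m-z^\star)/t_m\to v$.

On $Z$ near $z^\star$, the full Lagrangian is at most $f+\lambda^{\mathsf T}r$. Its Taylor expansion gives

$$\tfrac12v^{\mathsf T}Hv+m\|r(z_m)\|^2/t_m^2\le o(1).$$

Hence $v^{\mathsf T}Hv\le0$ and $r(z_m)=o(t_m)$, so also $f(z_m)-f^\star\le o(t_m)$. The unit vector $v$ thus satisfies the linearized active constraints and $\nabla f^{\mathsf T}v\le0$, contradicting Definition 2.

For forests and submodular problems, (25) and Lemma 3 give (17).

For a common-output coupling, choose a spanning forest. On $Z$, every residual is a signed sum of residuals on this forest. Therefore (25) holds with only the forest links, for another multiplier and a larger $\beta$. Lemma 3 gives (17) for these links, and the remaining links, with multiplier zero, add nonnegative terms.

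In the relayed problem, each original residual is the sum of the residuals along its chain. Give every link of a chain the multiplier of the original link. The error in each copy is at most the error at the tail plus the sum of the residual norms along the chain. Hence (25) holds for the relayed problem after decreasing $\alpha$ and increasing $\beta$, and rescaling changes only the constants. The graph is now a tree, so Lemma 3 applies. □

### D. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto $U$, and let $\mu=\Pi(\lambda-\hat\lambda)/\ell$. We prove by induction that, at the start of every epoch,

$$\|\hat z_i-z_i^\star\|\le\ell/2\quad\forall i,\qquad\|\mu\|\le1+\|\lambda\|.\tag{26}$$

This holds initially. It implies the theorem, because the iterates in epoch $n$ lie within $\ell=2^{2-n}$ of $\hat z_i$.

Assume (26). The scaled local sets have diameter at most $2$ and contain $z_i^\star/\ell$. All residuals lie in $U$, so the excess of the scaled problem with multiplier $\mu$ equals $A_{\lambda,\beta}/\ell^2$. The scaled problem thus has $(\alpha,\beta,\mu)$-growth. It also satisfies (20), with multiplier $\mu$ and the same $M$, for $\|b\|\le t_0$. Here $t_0\le1$ can be chosen independently of the epoch, because $\ell\le4$ and the restriction retains every plan within $\ell/2$ of $z^\star$.

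We now work in the scaled problem. We write $C$ for constants independent of the epoch, the initialization, and $T$. Theorem 2 gives $\sum_{l=0}^TE_l\le C$ and $\|q^l\|\le C$. By (10), each agent's output is within $1/4$ of its optimum when $T$ is large. This proves the first part of (26) for the next epoch.

Take $b\in U$ with $\|b\|=t\le t_0$. Comparing $z^l$ with $z_b$ in (9) gives

$$\mathcal L(z^l,q^{l-1})\le\mathcal L(z_b,q^{l-1})+2\rho(M^2t^2+E_{l-1}).$$

By (17) with $k=1$, the bound $\|r(z^l)\|^2\le2E_l$, and (2), the left side is at least $f^\star-C\sqrt{E_l}$. Let $G^l$ have blocks $\nabla q_e^{l-1}(y_e^\star)$. By (3) and (20),

$$\mathcal L(z_b,q^{l-1})\le f^\star+(G^l-\mu)^{\mathsf T}b+Ct^{3/2}.$$

Averaging over $l=1,\dots,T$, with $G=\frac1T\sum_lG^l$, gives

$$(\mu-G)^{\mathsf T}b\le C\big(t^{3/2}+T^{-1/2}\big).$$

For large $T$, we may take $t=T^{-1/3}$ and maximize over $b$, which yields $\|\Pi(\mu-G)\|\le CT^{-1/6}$. By (3), we also have $\|g-G\|\le\frac CT\sum_lE_l^{1/4}\le CT^{-1/4}$.

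The next epoch has scaled multiplier $2\Pi(\mu-g)$, whose norm is at most $1$ for large $T$. This completes the induction. □

## References

[1] O. Shorinwa and M. Schwager, "Distributed model predictive control via separable optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 69, no. 1, 2024.

[2] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *Journal of Scientific Computing*, vol. 78, no. 1, 2019.

[3] "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[4] S. M. Harwood, "Analysis of the alternating direction method of multipliers for nonconvex problems," arXiv:1902.07815, 2019.

[5] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," *IEEE Transactions on Automatic Control*, 2025.

[6] S. Zhang and X. A. Sun, "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," *Mathematical Programming*, 2022.

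[7] K. Sun, M. Sun, and W. Yin, "Decomposition methods for global solution of mixed-integer linear programs," *SIAM Journal on Optimization*, 2024.

[8] B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura, "Annealing for distributed global optimization," in *IEEE Conference on Decision and Control*, 2019.

[9] A. Fix and S. Agarwal, "Duality and the continuous graphical model," in *European Conference on Computer Vision*, 2014.

[10] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers, "Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields," arXiv:2107.06028, 2022.

[11] D. Cifuentes, S. S. Dey, and J. Xu, "Lagrangian dual for integer optimization with zero duality gap that admits decomposition," arXiv:2411.12085, 2024.

[12] N. Ruozzi, "Exactness of approximate MAP inference in continuous MRFs," in *Advances in Neural Information Processing Systems*, 2015.

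[13] F. Bach, "Submodular functions: From discrete to continuous domains," *Mathematical Programming*, vol. 175, 2019.

[14] S. Lahaie, "A kernel-based iterative combinatorial auction," in *AAAI Conference on Artificial Intelligence*, 2011.

[15] J. Abernethy, S. Lahaie, and M. Telgarsky, "Rate of price discovery in iterative combinatorial auctions," in *ACM Conference on Economics and Computation*, 2016.

[16] Y. Chen, M. Welling, and A. Smola, "Super-samples from kernel herding," in *Uncertainty in Artificial Intelligence*, 2010.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[18] K. Bołbotowski and G. Bouchitté, "Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$," preprint, 2025.

[19] D. Angluin, "Local and global properties in networks of processors," in *ACM Symposium on Theory of Computing*, 1980.

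[20] S. Butti and V. Dalmau, "The complexity of the distributed constraint satisfaction problem," in *Symposium on Theoretical Aspects of Computer Science*, 2021.

[21] Y. Yoshida, "Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP," in *ACM Symposium on Theory of Computing*, 2011.

[22] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[23] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[24] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, no. 2, 1974.

[25] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, no. 2, 1992.
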